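\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\title{Polynomial-Time Recovery of Known-Link Single-Index Classifiers\\ at Any Constant Label Noise Rate with a Fixed Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that every label is corrupted with the same probability $r<1$, and that the choice of wrong label may depend arbitrarily on the sample. Birrell and Ebrahimi showed that the true classifier uniquely solves an $f$-divergence relaxation of the training problem, provided that it lies in the model class and the true label remains the most likely one. We study when this solution can be computed. Let the true labels be $\varphi(w_*\cdot x)$, for integer vectors in dimension $d$ with entries and inner products bounded by $B$, and a known link $\varphi$ whose level sets consist of at most $c$ intervals. If the true label leads every other label by a probability gap $\Delta$, we recover it on all but an $\eps$ fraction of samples in time $(d+2)^{O(c/\Delta)}\poly(\log B,1/\eps)$. The sample distribution is arbitrary, and the exponent does not depend on the number of labels. The rate $r$ may exceed $1/2$ and need not be known. This covers ordinal, quantized and ReLU labels. In contrast, for $K$-class argmax-linear classifiers under the same kind of noise, at any fixed rate $r\in(0,1)$, we show that statistical query algorithms need complexity $d^{\Omega(\log K)}$ to reach error $r/(6K)$.
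\end{abstract}

\section{Introduction}
Methods for learning with noisy labels are routinely tested with $60\%$ or $80\%$ of the labels corrupted. When the corruption follows a known, well-conditioned transition matrix, it can be undone by correcting the loss \cite{patrini}. When the wrong label depends on the sample, there is no single matrix to invert. For such noise, the polynomial-time methods discussed in Section \ref{sec:related} need either a majority of correct labels or assumptions on the distribution of the samples.

The analysis of the \texttt{ANTIDOTE} objective by Birrell and Ebrahimi \cite{BE} singles out a noise model in which neither is needed to identify the true classifier. We prove that, for single-index classifiers with a known link and a fixed probability gap, neither is needed to compute it. We also prove that the corresponding statement for general linear classifiers fails in the statistical query model.

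\subsection{Computing the Solution of the Relaxed Problem}
Let $x\sim P_\X$ have true label $h_*(x)$ in a finite set $\Y$. The observed label equals $y$ with probability $T^x_{h_*(x),y}$, and $P_T$ denotes the resulting distribution of $(x,y)$. We say that the noise has \emph{constant rate} $r$ and \emph{gap} $\Delta>0$ if, for every $x$,
\begin{align}\label{eq:constant}
T^x_{h_*(x),h_*(x)}=1-r\,,\qquad T^x_{h_*(x),y}\leq 1-r-\Delta\quad\text{for all }y\neq h_*(x)\,.
\end{align}
Theorem 3.1 of \cite{BE} shows that, under \eqref{eq:constant} and regularity conditions on $f$ and the loss $\mathcal{L}_\theta$, every minimizer of
\begin{align}\label{eq:relaxed}
\inf_{\theta}\ \inf_{Q:\,D_f(Q\|P_T)\leq\delta}E_Q[\mathcal{L}_\theta]\,,\qquad \delta=rf(0)+(1-r)f(1/(1-r))\,,
\end{align}
equals $h_*$ almost surely, provided that the model family contains $h_*$. That theorem concerns a global minimum of a nonconvex population objective whose radius depends on $r$. It leaves open whether $h_*$ can be found efficiently from samples.

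We answer this question for classifiers of the form $h_*(x)=\varphi(w_*\cdot x)$ on data of bounded bit length. With two labels and a threshold link, this is the problem of learning a halfspace under random classification noise \cite{BFKV}. With many labels, the noise can decide separately at every $x$ where the corrupted labels go, and these may be almost all of the labels.

We prove the following.

~- If the link is known and its level sets consist of at most $c$ intervals, then under \eqref{eq:constant} the true labels can be recovered to any accuracy in polynomial time, with exponent $O(c/\Delta)$ (Theorem \ref{thm:main} and Corollary \ref{cor:exact}). This holds for every $P_\X$, without knowledge of $r$, and for exponentially many labels. Every monotone link has $c=1$.

~- For $K$ ordered classes with unknown thresholds, the same conclusion holds with exponent $O(K)$ and polynomial dependence on $1/\Delta$ (Theorem \ref{thm:unknown}).

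~- For argmax-linear classifiers, no statistical query algorithm has an exponent independent of the number of classes (Theorem \ref{thm:lower}). This holds at every constant rate $r\in(0,1)$, even when the noise is close to symmetric.

\section{Related Work}\label{sec:related}
One line of work treats two classes and arbitrary distributions. Blum, Frieze, Kannan and Vempala \cite{BFKV} learn halfspaces under a constant noise rate. Under Massart noise, where the rate varies with $x$ up to a bound $\eta<1/2$, error $\eta+\eps$ is attainable in polynomial time \cite{DGT,CKMY20,DKT}, and efficient statistical query algorithms cannot substantially improve on $\eta$ in general \cite{NT}. The outer loop of our algorithm comes from these papers. We use a cutting-plane method with inverse-margin weights \cite{CKMY20,DKT}, together with outlier removal \cite{BFKV,DV}.

A second line treats numerical labels. The closest work to ours is by Diakonikolas, Park and Tzamos \cite{DPT}, who recover linear and ReLU functions under Massart noise of rate below $1/2$. Their ReLU result assumes that every homogeneous halfspace has non-negligible mass, and that this mass is not concentrated on a hyperplane. They ask whether efficient learning is possible without these assumptions. Corollary \ref{cor:exact} shows that it is under \eqref{eq:constant} with a fixed gap, even above rate $1/2$. Their adversary is adaptive and may lower the rate at some samples, and we do not settle their question for that adversary. Distribution-free linear regression below rate $1/2$ is also studied in \cite{CKMY21}. A majority of outliers is tolerated in \cite{KKK,RY}, under anti-concentration assumptions on the samples, and in \cite{DKPT}, for generalized linear models with additive corruptions that are independent of $x$. We know of no earlier distribution-free polynomial-time guarantee for ordinal, quantized or ReLU labels when most labels are wrong and the corruption depends on the sample.

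For argmax-linear classifiers, recent robust algorithms assume Gaussian samples \cite{DIM}. Diakonikolas, Ma, Ren and Tzamos \cite{DMRT} prove distribution-free statistical query lower bounds under class-conditional noise. Their construction needs one row of the transition matrix to be a convex combination of the others, which \eqref{eq:constant} rules out. Our lower bound uses planted constraint satisfaction distributions in the style of \cite{FPV}, encoded by halfspaces as in \cite{DanielyVardi}.

The main new ingredient is Theorem \ref{thm:tests}, a statement about univariate polynomials and partitions of the line. Its proof combines two classical tools, Gauss quadrature and a Whitney-type dyadic decomposition.

\section{Theoretical Results}
We first recall the quadrature theorem that we need. We then state the learning guarantees, the polynomial construction behind them, and the lower bound. All proofs are in Appendix \ref{app:proofs}.

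\subsection{Background on Gauss Quadrature}
Let $L$ be a linear functional on real univariate polynomials of degree at most $2m-1$. It is \emph{positive definite} if $L[g^2]>0$ for every nonzero $g$ of degree at most $m-1$. In that case there are distinct real \emph{nodes} $s_1,\dots,s_m$ and weights $\pi_i>0$ with
\begin{align}\label{eq:gauss}
L[q]=\sum_{i=1}^m\pi_iq(s_i)\qquad\text{whenever }\deg q\leq 2m-1\,;
\end{align}
see \cite[Chapter 9]{Schmudgen}. The nodes are the roots of the monic polynomial of degree $m$ that is $L$-orthogonal to all polynomials of lower degree. We call $L$ \emph{rational} if its moments $L[t^k]$ are rational. The nodes can then be approximated, and compared with rational numbers, in polynomial time \cite[Chapter 10]{BPR}.

\subsection{Efficient Solution to the Relaxed Problem}
\begin{definition}\label{def:link}
Let $B\geq1$ be an integer and $\varphi:\{-B,\dots,B\}\to\Y$. The \emph{fiber} of a label $y$ is
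\[
I_y\coloneqq\bigcup_{t:\,\varphi(t)=y}[t-\tfrac12,t+\tfrac12]\,.
\]
The link $\varphi$ has \emph{order} $c$ if every fiber has at most $c$ connected components. Fibers may be empty. The link is \emph{known} if $\varphi(t)$ and the endpoints of $I_y$ can be computed in time $\poly(c,\log B)$.
\end{definition}
Threshold links, quantizers and $\varphi(t)=\max(t,0)$ have order $1$, and $\varphi(t)=|t|$ has order $2$. Fixed-point data can be rescaled to integers, so $\log B$ plays the role of the bit length.

Our algorithms work under a condition weaker than \eqref{eq:constant}. For parameters $0<\Delta\leq\alpha\leq1$, we require for every $x$ that
\begin{align}\label{eq:noise}
T^x_{h_*(x),h_*(x)}\geq\alpha\,,\qquad T^x_{h_*(x),y}\leq\alpha-\Delta\quad\text{for all }y\neq h_*(x)\,.
\end{align}
Numerical parameters given to an algorithm are rational, and we suppress polynomial dependence on their bit lengths. Each time bound below also bounds the number of samples and the time to evaluate the output classifier.

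\begin{theorem}\label{thm:main}
Suppose the following.
\begin{enumerate}
\item $P_\X$ is any distribution on $\{x\in\Z^d:\|x\|_\infty\leq B\}$.
\item $h_*(x)=\varphi(w_*\cdot x)$ for a known link $\varphi$ of order $c$ and an unknown $w_*\in\Z^d$, where $\|w_*\|_\infty\leq B$ and $|w_*\cdot x|\leq B$ on the support of $P_\X$.
\item The noise satisfies \eqref{eq:noise}.
\end{enumerate}
There is an algorithm that, given $B,c,\alpha,\Delta$, parameters $\eps,\zeta\in(0,1)$ and independent samples from $P_T$, outputs a classifier $h$ such that, with probability at least $1-\zeta$,
\begin{align}\label{eq:agreement}
P_T(h(x)=y)\geq\alpha-\eps\,.
\end{align}
It runs in time $(d+2)^{O(c/\Delta)}\poly(\log B,1/\eps,\log(1/\zeta))$.
\end{theorem}

When the number of classes is fixed, the thresholds need not be known.

\begin{theorem}\label{thm:unknown}
Suppose that items 1 and 3 of Theorem \ref{thm:main} hold, that $\Y=\{1,\dots,K\}$ with $K\geq2$, and that
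\[
h_*(x)=j\quad\text{if and only if}\quad b_{j-1}<w_*\cdot x<b_j\,.
\]
Here $w_*\in\Z^d$ with $\|w_*\|_\infty\leq B$ and $b_1<\dots<b_{K-1}$ in $(\Z+\frac12)\cap[-B,B]$ are unknown, and $b_0=-\infty$, $b_K=\infty$. Then \eqref{eq:agreement} can be achieved with probability at least $1-\zeta$ in time $(d+K)^{O(K)}\poly(\log B,1/\Delta,1/\eps,\log(1/\zeta))$.
\end{theorem}

For two labels, \eqref{eq:agreement} is the $\eta+\eps$ guarantee for Massart halfspaces. By \cite{NT}, efficient statistical query algorithms cannot recover the true labels under \eqref{eq:noise} alone. A constant rate removes this obstruction.

\begin{corollary}\label{cor:exact}
In either theorem, suppose that the noise satisfies \eqref{eq:constant} for some $r<1$. Given $\Delta$ but not $r$, one can compute within the same time bound a classifier $h$ such that, with probability at least $1-\zeta$,
\[
P_\X(h(x)\neq h_*(x))\leq\eps\,.
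\]
Thus, whenever Theorem 3.1 of \cite{BE} applies, $h$ agrees with the solution of \eqref{eq:relaxed} outside a set of probability $\eps$.
\end{corollary}

\subsection{Reformulation via Test Polynomials}
We search over vectors $\theta$ that stand for the monomials in $w$ of degree less than $2m$. At each sample $x$, such a vector defines a functional $L$ on polynomials in the score $t=w\cdot x$. A candidate $\theta$ need not come from any $w$, so $L$ can be arbitrary. The next theorem converts every $L$ into a test that the true score passes on average. Either the candidate fails the test whatever label is observed, or it names a label and is scored by whether that label appears.

\begin{theorem}\label{thm:tests}
Let $\varphi$ be a known link of order $c$, let $0<\eps\leq\Delta/4$, and put $m=\lceil168c/\Delta\rceil$. Let $L$ be any rational functional on polynomials of degree at most $2m-1$. There are nonzero polynomials $Z_1,\dots,Z_Q$, with $Q\geq1$, and polynomials $G_y$, $y\in\Y$, all rational and of degree at most $2m-2$, with the following properties. Write $Z=\sum_s|Z_s|$.
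\begin{enumerate}
\item No $Z_s$ takes both signs on one fiber, and $|G_y|\leq Z$ on $\R$ for every $y$.
\item Let $y_*\in\Y$ and $t\in I_{y_*}$. If $p$ is a probability vector with $p(y_*)\geq\alpha$ and $p(y)\leq\alpha-\Delta$ for $y\neq y_*$, then
\[
\sum_yp(y)G_y(t)\geq\frac{\eps}{2c}Z(t)\,.
\]
\item Either $L[G_y]\leq0$ for all $y$, or there is a label $j$ with $L[G_y]=1_{y=j}-(\alpha-\eps)$ for all $y$.
\end{enumerate}
The $Z_s$, the alternative in item 3, the label $j$ and any requested $G_y$ can be computed deterministically in time polynomial in $m$, $\log B$ and the bit length of $L$.
\end{theorem}

\subsection{Interpretation of the Degree}
The following outline explains why $m$ does not depend on the number of labels. Suppose that $L$ is positive definite, and let $R$ be the sum of the squares of $m$ orthonormal polynomials, so that $L[R]=m$. To each label we attach a nonnegative polynomial $S_y$ that dominates $R$ on $I_y$. At the true score, $S_y$ then averages at least $\alpha R$. A candidate is refuted if $L[S_y]$ averages less than $\alpha m$.

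If a fiber were a single point, we could take $L[S_y]=1$. An interval can cost as much as $m$, because the nodes may approach one of its endpoints at many different scales. A fiber that contains many nodes gives us a label to predict. When there is no such fiber, we show that each label costs at most $84c$ plus an excess, and that the excesses of all labels sum to at most $m$. A further test lets us charge each excess at a rate close to $\alpha-\Delta$. The total is about $84c+(\alpha-\Delta)m$, which is less than $\alpha m$ once $m$ is a large multiple of $c/\Delta$. The coefficient $1$ in the bound on the excesses is what allows every positive gap.

\subsection{A Lower Bound for Unordered Classes}
A statistical query algorithm \cite{Kearns} accesses $P_T$ only through estimates of $E_{P_T}[\psi]$, for functions $|\psi|\leq1$ of its choice, that are correct to within a tolerance $\tau$. Classifiers of the form $\argmax_yw_y\cdot x$ are efficiently learnable from clean labels, and also under a known well-conditioned transition matrix; see the discussion in \cite{DMRT}.

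\begin{theorem}\label{thm:lower}
Fix $r\in(0,1)$ and an integer $k\geq1$ with $4^k\geq3r/(1-r)$, and let $K=4^k+1$. For all large $d$ there is a family of distributions $P_T$, with samples in $\{-1,0,1\}^d$ and $K$ labels, such that:
\begin{enumerate}
\item $h_*(x)=\argmax_yw_y\cdot x$, with integer weights of size at most $2k$.
\item The noise satisfies \eqref{eq:constant} with $\Delta=(1-r)/2$. Each wrong label has probability between $\frac12$ and $\frac32$ times $r/(K-1)$.
\item Any statistical query algorithm that makes $q$ queries of tolerance $\tau$, and achieves $P_\X(h\neq h_*)\leq r/(6K)$ with probability at least $2/3$ on every member of the family, has $q/\tau^2=\Omega_{r,k}(d^{k+1})$.
\end{enumerate}
\end{theorem}

\section{Conclusion}
For single-index classifiers with a known link of bounded order, constant-rate label noise with a fixed gap can be removed in polynomial time, however the wrong labels are chosen and however the samples are distributed. For argmax-linear classifiers under the same noise, the statistical query exponent must grow with the number of classes.

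These results have limitations. The constant in the exponent is large, so the algorithm is not practical, and we report no experiments. Its output is not itself a single-index classifier, and we prove nothing about gradient training on \eqref{eq:relaxed}. We have not shown that the exponent $O(c/\Delta)$ is necessary. Two problems remain open: an unknown link with many labels, and argmax-linear classifiers under \eqref{eq:constant} with a fixed number of classes.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{A Packing Inequality for Intervals}
Fix distinct points $t_1,\dots,t_m\in\R$. A \emph{scale} is a number $2^k$ with $k\in\Z$.

\begin{definition}\label{def:bins}
Let $I=[a,b]$ have positive length $|I|$, and let $h_I$ be the largest scale that is at most $|I|$. The interval $I$ partitions the points into \emph{bins} as follows.
\begin{enumerate}
\item Each point in $I$ is a bin by itself.
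\item The points at distance greater than $h_I$ from $I$ form the \emph{far bin}.
\item For each scale $h\leq h_I$, the points in $(b+h/2,b+h]$ form a \emph{right bin}, and those in $[a-h,a-h/2)$ form a \emph{left bin}. These are the \emph{side bins}.
\end{enumerate}
A bin $U$ has \emph{cost} $\min(|U|,2)$. We write $\mathrm{out}(I)$ for the total cost of the far and side bins of $I$.
\end{definition}

\begin{lemma}\label{lem:packing}
If $\A$ is a finite family of such intervals with disjoint interiors, then
\[
\sum_{I\in\A}\mathrm{out}(I)\leq m+82|\A|\,.
\]
\end{lemma}
\begin{proof}
Let $E$ be the set of endpoints of the intervals in $\A$. Call the right bin of $[a,b]$ at scale $h$ \emph{crowded} if $E$ meets $(b+h/4,b+2h]$. Define crowded left bins symmetrically.

We first show that each point $s$ lies in at most one uncrowded side bin. Suppose that $s$ lies in side bins of distinct intervals $I=[a,b]$ and $I'=[a',b']$, at scales $h$ and $h'$.

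If the intervals are on the same side of $s$, we may assume $b\leq a'<b'<s\leq b+h$. Were the bin of $I$ uncrowded, we would have $b'\leq b+h/4$, and hence
\[
|I'|\leq h/4<s-b'\leq h'\leq|I'|\,,
\]
a contradiction. If they are on opposite sides, we may assume $b<s<a'$ and $s-b\geq a'-s$. Then $a'-b\in(h/2,2h]$, so the bin of $I$ is crowded. It follows that the uncrowded side bins have total cost at most $m$.

Next we count the crowded right bins. Consecutive points of $E$ bound at most $2|\A|$ segments. Given a crowded right bin of $[a,b]$ at scale $h$, choose $e\in E\cap(b+h/4,b+2h]$. Charge $\min(1,4g/h)$ to each segment in $[b,e]$, where $g$ is the length of the segment. These charges sum to at least $1$, because $e-b>h/4$.

Fix a segment of length $g$. It is charged only at scales $h\geq g/2$. At one scale it is charged by at most two intervals: their right endpoints are at least $h$ apart and lie in a range of length $2h-g$. There are three scales in $[g/2,4g)$, and the sum of $4g/h$ over scales $h\geq4g$ is at most $2$. So the segment receives at most $2(3+2)=10$ in total.

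There are therefore at most $20|\A|$ crowded right bins, and likewise at most $20|\A|$ crowded left bins. Together with the $|\A|$ far bins, they cost at most $82|\A|$.
\end{proof}

The next lemma turns the cost of a bin into the value of a polynomial. Put $\ell_i(t)=\prod_{l\neq i}(t-t_l)$.

\begin{lemma}\label{lem:majorant}
Let $L$ be positive definite, and suppose that
\begin{align}\label{eq:orth}
L\Big[\Big(\sum_iu_i\ell_i\Big)^2\Big]\leq\frac32\sum_iu_i^2L[\ell_i^2]\qquad\text{for all }u\in\R^m.
\end{align}
Put $\lambda_i=1/L[\ell_i^2]$ and $R=\sum_i\lambda_i\ell_i^2$. For every interval $I$ as in Definition \ref{def:bins}, there is an explicit polynomial $S_I$ of degree at most $2m-2$ such that
\[
0\leq S_I\leq\tfrac43R\ \text{ on }\R\,,\qquad S_I\geq R\ \text{ on }I\,,\qquad L[S_I]\leq\#\{i:t_i\in I\}+\mathrm{out}(I)\,.
\]
\end{lemma}
\begin{proof}
Let $z$ be the midpoint of $I$. We identify each bin $U$ with its set of indices and put $R_U=\sum_{i\in U}\lambda_i\ell_i^2$. If $|U|=1$, let $S_U=R_U$, so that $L[S_U]=1$. If $|U|\geq2$, then $U$ lies outside $I$, and we let
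\[
S_U(t)=\frac43\cdot\frac{\big(\sum_{i\in U}\lambda_i\ell_i(t)/(z-t_i)\big)^2}{\sum_{i\in U}\lambda_i/(z-t_i)^2}\,.
\]
The Cauchy--Schwarz inequality gives $S_U\leq\frac43R_U$, and \eqref{eq:orth} gives $L[S_U]\leq\frac43\cdot\frac32=2$. Let $S_I$ be the sum of $S_U$ over the nonempty bins. It remains to prove that $S_U\geq R_U$ on $I$ when $|U|\geq2$.

Fix $t\in I$ and put $\rho_i=(z-t_i)/(t-t_i)>0$ for $i\in U$. We claim that $\max_i\rho_i\leq3\min_i\rho_i$. In the far bin, $|z-t_i|>|I|$ and $|t-z|\leq|I|/2$, so $1/\rho_i\in(\frac12,\frac32)$. In a right bin, if $t_i<t_l$, then $(t_l-v)/(t_i-v)\in[1,2]$ for every $v\in I$. Taking $v=z$ and $v=t$ shows that $\rho_l/\rho_i\in[\frac12,2]$. Left bins are symmetric, and the claim follows.

Let $\langle\cdot\rangle$ denote the average over $U$ with weights proportional to $\lambda_i/(z-t_i)^2$, and let $\rho_0=\min_i\rho_i$. Averaging $(\rho_i-\rho_0)(3\rho_0-\rho_i)\geq0$ gives the Kantorovich-type inequality
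\[
\langle\rho^2\rangle\leq4\rho_0\langle\rho\rangle-3\rho_0^2\leq\tfrac43\langle\rho\rangle^2\,.
\]
Multiplying both ends by $\prod_{l=1}^m(t-t_l)^2\sum_{i\in U}\lambda_i/(z-t_i)^2$ gives $R_U(t)\leq S_U(t)$.
\end{proof}

\subsection{Construction of the Test Polynomials}
\begin{proof}[Proof of Theorem \ref{thm:tests}]
For each nonempty fiber $I_j$, let $F_j(t)$ be the product of $(t-a)(t-b)$ over its components $[a,b]$. This polynomial has degree at most $2c$. It is negative in the interior of $I_j$ and nonnegative elsewhere. In particular, it is nonpositive on $I_j$ and nonnegative on every other fiber. We distinguish three cases.

\medskip\noindent{\bf Case 1:} $L$ is not positive definite.

Symmetric Gaussian elimination finds a nonzero rational $g$ of degree at most $m-1$ with $L[g^2]\leq0$. Take $Q=1$ and $G_y=Z_1=g^2$. All three properties are immediate.

\medskip\noindent{\bf Case 2:} $L$ is positive definite, and $L[F_jg^2]<0$ for some $j$ and some $g$ of degree at most $m-1-c$.

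By \eqref{eq:gauss}, the fiber $I_j$ must contain a node. So there are at most $2m$ labels to test, and for each of them elimination finds a rational $g$ if one exists. Take $Q=1$ and
\[
Z_1=\frac{F_jg^2}{L[F_jg^2]}\,,\qquad G_y=(1_{y=j}-\alpha+\eps)Z_1\,.
\]
Properties 1 and 3 are clear. If $y_*=j$, then $Z_1(t)\geq0$ and $p(j)-\alpha+\eps\geq\eps$. If $y_*\neq j$, then $Z_1(t)\leq0$ and $p(j)-\alpha+\eps\leq\eps-\Delta\leq-\eps$. This proves property 2.

\medskip\noindent{\bf Case 3:} $L$ is positive definite, and $L[F_jg^2]\geq0$ for all $j$ and all $g$ of degree at most $m-1-c$.

\emph{Each fiber contains at most $2c$ nodes.} Otherwise some $I_j$ contains $c+1$ nodes of which at least one is interior. Let $g$ be the monic polynomial whose roots are the other $m-1-c$ nodes. Then \eqref{eq:gauss} gives $L[F_jg^2]<0$, a contradiction.

\emph{Each $L[F_j]$ is positive.} The bilinear form $(g,g')\mapsto L[F_jgg']$ is positive semidefinite in degree at most $m-1-c$, and $m-1-c\geq2c$. If $L[F_j]=0$, then the Cauchy--Schwarz inequality with $g=1$ and $g'=F_j$ gives $L[F_j^2]=0$. This contradicts positive definiteness.

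\emph{Rounding the nodes.} Keep each node that lies in $\Z+\frac12$. Replace every other node by a nearby rational number in the same open interval between consecutive points of $\Z+\frac12$. Call the resulting points $t_1,\dots,t_m$. Each fiber still contains at most $2c$ of them.

Let $\mu>0$ be the least eigenvalue of the matrix $(L[t^{k+l}])_{0\leq k,l<m}$. Since $\ell_i$ is monic, $L[\ell_i^2]\geq\mu$. For $i\neq l$, the quantity $L[\ell_i\ell_l]$ is a polynomial in $(t_1,\dots,t_m)$ that vanishes at the exact nodes, by \eqref{eq:gauss}. The nodes, $1/\mu$, and the gradient of this polynomial within distance $1$ of the nodes are all at most exponential in a polynomial of the input size. So polynomially many bits of precision ensure $|L[\ell_i\ell_l]|\leq\mu/(2m)$. This implies \eqref{eq:orth}, and also that the $t_i$ are distinct.

\emph{The cost of a label.} Take $R$ from Lemma \ref{lem:majorant}, so that $L[R]=m$. Let $S_y$ be the sum of $S_I$ over the components $I$ of $I_y$, with $S_y=0$ for an empty fiber. Then $0\leq S_y\leq\frac43cR$ on $\R$, and $S_y\geq R$ on $I_y$. Put
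\[
e_y=\max(L[S_y]-84c,0)\,,\qquad H=\{y:e_y>0\}\,.
\]
The fibers of the labels in $H$ have at most $c|H|$ components, and these have disjoint interiors. Lemmas \ref{lem:packing} and \ref{lem:majorant} give $\sum_{y\in H}L[S_y]\leq2c|H|+m+82c|H|$. Therefore
\begin{align}\label{eq:excess}
\sum_ye_y\leq m\,.
\end{align}

The set $H$ can be listed efficiently. A label with no nonempty side bin has $L[S_y]\leq4c$. So each $y\in H$ has a component $I$ whose distance $v$ from some $t_i$ lies in $(0,|I|]$. Since $1\leq|I|\leq2B+1$, the range $[v,v+|I|]$ contains a scale between $1$ and $4B+2$. It is thus enough to examine the fibers containing the points $t_i\pm2^k$ with $1\leq2^k\leq4B+2$.

\emph{The tests.} Put $Y_j=e_jF_j/L[F_j]$ for $j\in H$. Let the list $Z_1,\dots,Z_Q$ consist of $2cR$ and these $Y_j$, and define
\[
G_y=S_y-\Big(\alpha-\frac\Delta4\Big)R+\sum_{j\in H}\Big(\alpha-\frac{3\Delta}4-1_{y=j}\Big)Y_j\,.
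\]
Property 1 follows from $0\leq S_y\leq\frac43cR$ and the signs of the $F_j$.

For property 2, note first that $\sum_yp(y)S_y(t)\geq\alpha S_{y_*}(t)\geq\alpha R(t)$. If $j=y_*$, then $Y_j(t)\leq0$ and $\alpha-3\Delta/4-p(j)\leq-3\Delta/4$. If $j\neq y_*$, then $Y_j(t)\geq0$ and $\alpha-3\Delta/4-p(j)\geq\Delta/4$. Hence
\[
\sum_yp(y)G_y(t)\geq\frac\Delta4\Big(R(t)+\sum_{j\in H}|Y_j(t)|\Big)\geq\frac{\eps}{2c}Z(t)\,.
\]
Finally, $L[Y_j]=e_j$, so \eqref{eq:excess} gives, for every $y$,
\[
L[G_y]=L[S_y]-e_y-\Big(\alpha-\frac\Delta4\Big)m+\Big(\alpha-\frac{3\Delta}4\Big)\sum_je_j\leq84c-\frac{\Delta m}2\leq0\,.
\]
This is property 3.
\end{proof}

\subsection{From Tests to a Learning Algorithm}
The tests are valid only on average over the label, and their size at the true parameter is unknown. A sum of tests could therefore be dominated by a few corrupted samples. We prevent this by removing outliers before looking at the labels.

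\begin{proposition}\label{prop:learner}
Let $0<\eps\leq\alpha/2$, $0<\kappa\leq1$ and $\Lambda\geq2$ be given, and let $\bar\theta\in\R^D$ be an unknown vector with $\|\bar\theta\|\leq\Lambda$. Suppose that a deterministic procedure maps each rational $\theta\in\R^D$ and each sample $x$ to a nonempty list of nonzero rational vectors $z_s$ and, on request, rational vectors $g_y$. Suppose that it runs in time polynomial in $D$, $\log\Lambda$ and the bit length of $\theta$, and that, with $\omega=\sum_s|z_s\cdot\bar\theta|$:
\begin{enumerate}
\item $|g_y\cdot\bar\theta|\leq\omega$, $\|g_y\|\leq\Lambda\omega$ and $\|z_s\|\leq\Lambda\omega$ for all $y$ and $s$.
\item $E_{P_T}[g_y\cdot\bar\theta\mid x]\geq\kappa\omega$.
\item The procedure either \emph{rejects}, and then $g_y\cdot\theta\leq0$ for all $y$, or \emph{predicts} a label $j$, and then $g_y\cdot\theta=1_{y=j}-(\alpha-\eps)$ for all $y$.
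\end{enumerate}
Then, with probability at least $1-\zeta$, one can find a classifier $h$ with $P_T(h(x)=y)\geq\alpha-3\eps$ in time $\poly(D,\log\Lambda,1/\kappa,1/\eps,\log(1/\zeta))$.
\end{proposition}
\begin{proof}
Let $\mathcal{K}$ be the ball of radius $\kappa/(2\Lambda)$ about $\bar\theta$. We use the central-cut ellipsoid method \cite[Theorem 3.2.1]{GLS} in the following form. It makes at most $N=\poly(D,\log(\Lambda/\kappa))$ rational queries $\theta$, each of bit length $\poly(D,\log(\Lambda/\kappa))$. It is impossible for every query to be answered by a nonzero rational $g$ satisfying $g\cdot u\geq g\cdot\theta$ for all $u\in\mathcal{K}$, since the final ellipsoid would contain $\mathcal{K}$ and have smaller volume.

There are polynomial bounds $Q$ and $b$ such that, at all these queries, the procedure returns at most $Q$ vectors $z_s$, each with $2^{-b}\leq\|z_s\|\leq2^b$. Put
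\[
\lambda=4^{-b}\Lambda^{-4}\,,\qquad\tau=\frac{\kappa^2}{16Q^2\lceil\log(2N/\zeta)\rceil}\,.
\]
Choose a polynomially bounded $n$ with
\begin{align}\label{eq:n}
\frac D\tau\log\Big(1+\frac{nQ4^b}\lambda\Big)\leq\frac{\eps n}2\,,\qquad e^{-\eps^2n/2}\leq\frac\zeta{2N}\,.
\end{align}
Let $h_\theta(x)$ be the label that the procedure predicts, or a fixed label if it rejects. We answer a query $\theta$ as follows.
\begin{enumerate}
\item[(a)] Draw $n$ fresh samples $(x_i,y_i)$. Run the procedure on each $x_i$ to obtain vectors $z_{i,s}$ and $g_{i,y}$.
\item[(b)] If it rejects at least $\eps n$ times, let $J$ be the set of rejecting indices. Otherwise let $J$ be the set of predicting indices.
\item[(c)] Put $M=\lambda\,\mathrm{Id}+\sum_{i\in J}\sum_sz_{i,s}z_{i,s}^\top$. While $z_{i,s}^\top M^{-1}z_{i,s}>\tau$ for some $i\in J$ and some $s$, delete $i$ from $J$ and recompute $M$.
\item[(d)] Put $g=\sum_{i\in J}g_{i,y_i}$. If $g\cdot\theta>0$, stop and output $h_\theta$. Otherwise answer with $g$.
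\end{enumerate}
If $g=0$, or if the queries run out, we output an arbitrary classifier.

\emph{Few indices are deleted.} Each deletion multiplies $\det M$ by at most $1-\tau$, while $\det M$ stays between $\lambda^D$ and $(\lambda+nQ4^b)^D$. By \eqref{eq:n} there are at most $\eps n/2$ deletions. In particular, $J$ remains nonempty.

\emph{No remaining sample dominates.} Let $\omega_i$ be the value of $\omega$ at $x_i$. For the final set $J$, put $\Omega=\sum_{i\in J}\omega_i$ and $V=\sum_{i\in J}\omega_i^2$. Assumption 1 gives $\omega_i\geq2^{-b}/\Lambda$, so $\lambda\|\bar\theta\|^2\leq V$. By the Cauchy--Schwarz inequality,
\[
(z_{i,s}\cdot\bar\theta)^2\leq\tau\,\bar\theta^\top M\bar\theta\leq2\tau V\qquad\text{for }i\in J\,.
\]
Hence $(\max_i\omega_i)^2\leq2\tau Q^2V\leq2\tau Q^2\Omega\max_i\omega_i$. It follows that $V\leq\Omega\max_i\omega_i\leq2\tau Q^2\Omega^2$.

\emph{The answers are valid.} The set $J$ depends only on $\theta$ and the $x_i$. Conditionally on these, the variables $g_{i,y_i}\cdot\bar\theta$ are independent, lie in $[-\omega_i,\omega_i]$, and have means at least $\kappa\omega_i$. Hoeffding's inequality gives
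\[
\Pr\big(g\cdot\bar\theta<\kappa\Omega/2\big)\leq\exp\Big(-\frac{\kappa^2\Omega^2}{8V}\Big)\leq\exp\Big(-\frac{\kappa^2}{16\tau Q^2}\Big)\leq\frac\zeta{2N}\,.
\]
Outside this event $g\neq0$, and since $\|g\|\leq\Lambda\Omega$, we have $g\cdot u\geq0$ on $\mathcal{K}$. If the algorithm does not stop, then $g\cdot\theta\leq0$, so the answer is valid. Therefore the algorithm stops in step (d) with probability at least $1-\zeta/2$.

\emph{The output is accurate.} By assumption 3, the algorithm can stop only when $J$ consists of predicting indices. Then $|J|\geq(1-3\eps/2)n$, and $g\cdot\theta>0$ implies
\[
\#\{i:h_\theta(x_i)=y_i\}>(\alpha-\eps)|J|\geq(\alpha-5\eps/2)n\,.
\]
The classifier $h_\theta$ was fixed before these samples were drawn. By Hoeffding's inequality and \eqref{eq:n}, its empirical agreement exceeds its true agreement by more than $\eps/2$ with probability at most $\zeta/(2N)$. A union bound over the queries completes the proof.
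\end{proof}

\subsection{Efficient Solution to the Relaxed Problem}
In the next two proofs we replace $\eps$ by $\min(\eps/3,\Delta/4)$ and verify the assumptions of Proposition \ref{prop:learner}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $m$ as in Theorem \ref{thm:tests}. Let $\Theta(w,\xi)\in\R^D$ be the vector of monomials of degree at most $2m-1$ in $(w,\xi)\in\R^{d+1}$, so that $2m\leq D\leq(d+2)^{2m}$. For a univariate polynomial $q$ of degree at most $2m-1$, define $A_xq\in\R^D$ by the identity
\[
q(w\cdot x+\xi)=(A_xq)\cdot\Theta(w,\xi)\,.
\]
The map $A_x$ is linear and injective. Put $\bar\theta=\int_{-1/2}^{1/2}\Theta(w_*,\xi)\,d\xi$ and $C_x=[w_*\cdot x-\frac12,w_*\cdot x+\frac12]$. Then $C_x\subseteq I_{h_*(x)}$, and
\begin{align}\label{eq:integral}
(A_xq)\cdot\bar\theta=\int_{C_x}q(t)\,dt\,.
\end{align}

Expanding $q(w_*\cdot x+\xi)$ in Legendre polynomials in $2\xi$ shows that its coefficients in $\xi$ have size at most $2^{O(m)}\int_{C_x}|q|$. Undoing the shift by $w_*\cdot x$ multiplies the $\ell^1$ norm of the coefficients by at most $(1+B)^{2m}$. Applying $A_x$ multiplies it by at most $(1+dB)^{2m}$. Also $\|\bar\theta\|\leq\sqrt D\,B^{2m}$. So we can fix $\Lambda=(2dB)^{O(m)}$, with $\Lambda\geq 2B$, such that
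\begin{align}\label{eq:norm}
\|\bar\theta\|\leq\Lambda\,,\qquad\|A_xq\|\leq\Lambda\int_{C_x}|q(t)|\,dt\,.
\end{align}

Given $\theta$ and $x$, apply Theorem \ref{thm:tests} to $L[q]=(A_xq)\cdot\theta$, and return $z_s=A_xZ_s$ and $g_y=A_xG_y$. No $Z_s$ changes sign on $C_x$, so \eqref{eq:integral} gives $\omega=\int_{C_x}Z$. Assumption 1 now follows from $|G_y|\leq Z$ and \eqref{eq:norm}. Assumption 2, with $\kappa=\eps/(2c)$, follows by integrating property 2 of Theorem \ref{thm:tests} over $C_x$ with $p(y)=T^x_{h_*(x),y}$. Assumption 3 is property 3. Proposition \ref{prop:learner} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unknown}]
Treat $w$ and $b_1,\dots,b_{K-1}$ as variables. Put $t=w\cdot x$ and $W=\prod_{l=1}^{K-1}(t-b_l)$, and define
\[
F_j=W^2\Big(\frac1{t-b_j}-\frac1{t-b_{j-1}}\Big)\,,\qquad j=1,\dots,K\,,
\]
omitting the fractions that involve $b_0$ or $b_K$. Each $F_j$ is a homogeneous polynomial of degree $2K-3$ in $(w,b)$, and $\sum_jF_j=0$. Let $f_j\in\Z^D$ be its coefficient vector, where $D\leq(d+K)^{2K}$. Let $\bar\theta$ be the vector of monomials of this degree at the true parameters.

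Then $f_j\cdot\bar\theta$ is negative if $j=h_*(x)$ and positive otherwise. It is an integer multiple of $2^{-(2K-3)}$, and $\|f_j\|\leq2(1+dB)^{2K}$. So we can fix $\Lambda=((d+K)B)^{O(K)}$, with $\Lambda\geq2B$, such that $\|\bar\theta\|\leq\Lambda$ and $\|f_j\|\leq\Lambda|f_j\cdot\bar\theta|$.

Given $\theta$ and $x$, if $f_j\cdot\theta<0$ for some $j$, predict the first such $j$ and put $z_1=f_j/(f_j\cdot\theta)$. Otherwise every $f_j\cdot\theta$ is zero, because these numbers sum to zero. In that case reject, and put $j=1$ and $z_1=-f_1$. In both cases let
\[
g_y=(1_{y=j}-\alpha+\eps)z_1\,.
\]
Assumptions 1 and 3 are immediate. The number $z_1\cdot\bar\theta$ is positive if $j=h_*(x)$ and negative otherwise, so \eqref{eq:noise} gives assumption 2 with $\kappa=\eps$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exact}]
Under \eqref{eq:constant}, every classifier $h$ satisfies
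\begin{align}\label{eq:gap}
P_T(h(x)=y)\leq1-r-\Delta\,P_\X(h\neq h_*)\,.
\end{align}
We may assume $|\Y|\geq2$, so that $\Delta\leq1-r$. Put $\eps'=\eps\Delta/4$. Run the algorithm with gap $\Delta/2$, accuracy $\eps'$ and failure probability $\zeta/2$, once for each multiple $\alpha$ of $\eps'$ in $[\Delta/2,1]$. Each run respects the time bound whether or not \eqref{eq:noise} holds.

One of these values of $\alpha$ lies in $(1-r-\eps',1-r]$, and for it \eqref{eq:noise} holds with gap $\Delta/2$. With probability at least $1-\zeta/2$, that run has agreement at least $1-r-2\eps'$. Use fresh samples to estimate the agreements of all outputs to within $\eps'$, with probability at least $1-\zeta/2$, and return the best. Its agreement is at least $1-r-4\eps'$. By \eqref{eq:gap}, it differs from $h_*$ with probability at most $\eps$.
\end{proof}

\subsection{The Lower Bound for Unordered Classes}
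\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $\ell=2k+1$, $N=4^k$ and $u=r/N$, so that $u\leq(1-r)/3$. Call $z\in\{\pm1\}^\ell$ \emph{odd} if its coordinates have product $-1$, and \emph{even} otherwise. The labels are $0$ and the $N$ odd vectors. Write $\chi_S(z)=\prod_{j\in S}z_j$. The characters with $|S|\leq k$ are orthonormal on each parity class, since $2k<\ell$, and there are $N$ of them.

\emph{The noise.} Define $p$ by $p/(1-p)=u/(2(1-r-u))$. Then $2u/5\leq p\leq1/5$. Let $z$ be a uniformly random odd vector with probability $p$, and a uniformly random even vector otherwise. The true label is $z$ if $z$ is odd, and $0$ if $z$ is even. It is observed with probability $1-r$. If $z$ is odd, each wrong label has probability $u$. If $z$ is even, the odd label $y$ has probability
\[
u\Big(1-\frac1{2N}\sum_{1\leq|S|\leq k}\chi_S(y)\chi_S(z)\Big)\,.
\]
These probabilities sum to $r$ and lie in $[u/2,3u/2]$. Since $3u/2\leq(1-r)/2$, item 2 holds.

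For $1\leq|S|\leq k$ and an odd label $v$, orthonormality gives
\[
E[\chi_S(z)1_{y=v}]=\frac{p(1-r-u)}N\chi_S(v)-\frac{(1-p)u}{2N}\chi_S(v)=0\,.
\]
The same holds for the label $0$, whose probability depends only on the parity of $z$. Thus $a_y(S)\coloneqq E[\chi_S(z)\mid y]$ vanishes for $1\leq|S|\leq k$.

\emph{The samples.} Put $n=\lfloor(d-1)/\ell\rfloor$, and index the family by $w\in\{\pm1\}^{\ell\times n}$. Draw $(z,y)$ as above, and independently draw uniform $i_1,\dots,i_\ell\in\{1,\dots,n\}$. The sample $x$ has $\ell$ blocks of length $n$, one coordinate equal to $1$, and zero padding. The only nonzero entry of block $j$ is $\sigma_j=z_jw_{j,i_j}$, in position $i_j$.

Each $z_j$ is a linear function of $x$. Give the label $0$ the score $0$, and give an odd label $v$ the score $\sum_jv_jz_j-2k$. The latter equals $1$ if $v=z$ and is at most $-1$ otherwise. This proves item 1.

\emph{The queries.} Write $P_w$ for this distribution. Let $P_0$ have the same label marginal, with all $i_j$ and $\sigma_j$ uniform and independent of each other and of $y$. For $|\psi|\leq1$, Fourier expansion of the likelihood ratio gives
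\[
E_{P_w}[\psi]-E_{P_0}[\psi]=\sum_{|S|>k}E_{P_0}\Big[\psi(x,y)\,a_y(S)\prod_{j\in S}\sigma_jw_{j,i_j}\Big]\,.
\]
As a polynomial in $w$, the term for $S$ has $n^{|S|}$ monomials with coefficients of size at most $n^{-|S|}$. Different sets $S$ share no monomial. For uniform $w$, Chebyshev's inequality therefore gives
\begin{align}\label{eq:cheb}
\Pr_w\big(|E_{P_w}[\psi]-E_{P_0}[\psi]|>\tau\big)\leq2^\ell n^{-k-1}\tau^{-2}\,.
\end{align}

Fix the algorithm's randomness and answer each query by its expectation under $P_0$. The queries and the output $h$ then do not depend on $w$. Put
\[
e(y)=\frac{1_{y=0}-u}{1-r-u}\,,\qquad\psi_h(x,y)=1_{h(x)\neq0}\,(2e(y)-1)\,.
\]
We have $|\psi_h|\leq4/(1-r)$ and $E_{P_w}[e(y)\mid x]=1_{h_*(x)=0}$. Hence
\begin{align*}
E_{P_0}[\psi_h]&=(1-2p)P_0(h\neq0)\geq0\,,\\
E_{P_w}[\psi_h]&=P_w(h\neq0,\,h_*=0)-P_w(h\neq0,\,h_*\neq0)\leq P_w(h\neq h_*)-p\,.
\end{align*}
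Apply \eqref{eq:cheb} to the $q$ queries, and to $(1-r)\psi_h/4$ with tolerance $\tau_0=(1-r)p/8$. Except with probability $2^\ell n^{-k-1}(q\tau^{-2}+\tau_0^{-2})$ over $w$, all answers are valid for $P_w$ and
\[
P_w(h\neq h_*)\geq p/2\geq r/(5N)>r/(6K)\,.
\]
Success with probability $2/3$ therefore requires $2^\ell n^{-k-1}(q\tau^{-2}+\tau_0^{-2})\geq2/3$. Since $\ell$ and $\tau_0$ depend only on $r$ and $k$, item 3 follows.
\end{proof}

\end{document}
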